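# Testing Overidentifying Restrictions from Dependent Samples under an Unknown Batch Update Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit log with $M$ batches yields $M$ unbiased estimates of a policy value, which can be merged by the *generalized method of moments* (GMM). The $M-1$ overidentifying restrictions say that the value did not drift. We determine how well they can be tested when the propensities are logged but the update algorithm is unknown. The usual $J$ test is invalid. Its worst-case null tail lies strictly between that of the equal mixture of $\chi^2_{M-1}$ and $\chi^2_M$ and that of $\chi^2_M$, and each bound is sharp in a limit. Under overlap, a *backward* $J$ statistic recovers the $\chi^2_{M-1}$ law for every algorithm. Our main theorem gives the exact power envelope of all tests that are valid under every algorithm and not conservative under fixed designs. Such tests gain nothing from precision collected after a change beyond the amount guaranteed in advance. Under deficient support, the only such test is a coin flip.

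## 1 Introduction

Bandit algorithms in production often revise their policy only between batches. For *off-policy evaluation* from such a log, Kato and Kaneko (2020) compute an augmented inverse probability weighting (AIPW) estimate in each batch and merge the estimates by GMM. Their construction has $M$ moment conditions and one parameter. The spare conditions express the stationarity that justifies the merging, and they are left untested. We ask how well an analyst can test them without knowing the rule that produced the propensities.

Inference from adaptive logs usually takes one of three routes:

- (a) assume that the design stabilizes (Hahn et al., 2011; Li and Owen, 2023; Shen et al., 2026);
- (b) standardize martingale increments (Zhang et al., 2020; Hadad et al., 2021);
- (c) use the limit experiment of a specified algorithm (Hirano and Porter, 2023; Adusumilli, 2023; Niu and Ren, 2025).

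Routes (a) and (c) need knowledge that our analyst lacks. Route (b) gives a pivot when the null hypothesis specifies the mean, but here the common mean is a nuisance parameter.

We make three contributions. First, we show that adaptivity costs the $J$ test between half a degree of freedom and one, and that no other test avoids this cost while keeping the same power. Second, we construct a statistic with null law $\chi^2_{M-1}$ under every algorithm with overlap. Third, and mainly, we find the power envelope of similar tests in any dimension, under overlap or deficient support. To our knowledge, neither the worst-case law nor the envelope has been studied before.

## 2 Problem Setting

### 2.1 Data-Generating Process

There are $K$ actions and $M\ge2$ batches. Batch $\tau$ has $r_\tau T$ periods, with $r_\tau>0$ fixed. Let $\mathcal F_{\tau-1}$ contain the earlier batches and the randomization used so far. Given $\mathcal F_{\tau-1}$, the samples of batch $\tau$ are i.i.d.:
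$$(X_t,A_t,Y_t)\sim p_\tau(x)\,\pi_\tau(a\mid x)\,p_\tau(y\mid a,x).$$
The behavior policy $\pi_\tau$ is $\mathcal F_{\tau-1}$-measurable and logged. The laws $p_\tau$ are nonrandom. All of these may depend on $T$.

Let $\theta_\tau$ be the value of an evaluation policy $\pi^{\mathrm e}$ under $p_\tau$. For a regression estimate $\hat f_\tau$ built from earlier batches, the AIPW score is
$$\phi_t=\frac{\pi^{\mathrm e}(A_t\mid X_t)}{\pi_\tau(A_t\mid X_t)}\{Y_t-\hat f_\tau(A_t,X_t)\}+\sum_a\pi^{\mathrm e}(a\mid X_t)\hat f_\tau(a,X_t).$$
Write $v_\tau$ for its variance given $\mathcal F_{\tau-1}$.

**Assumption 1.** For a constant $C$, we have $\pi^{\mathrm e}\le C\pi_\tau$, $|Y_t|\le C$, $|\hat f_\tau|\le C$, and $v_\tau\ge1/C$.

Under this assumption, $\phi_t$ has conditional mean $\theta_\tau$.

### 2.2 Overidentification Test

The null hypothesis is $\theta_1=\dots=\theta_M$. Let $\bar\phi_\tau$ be the batch mean, and call $I_\tau=r_\tau/v_\tau$ its *precision*. Let $\hat I_\tau$ use the sample variance in place of $v_\tau$. The minimized efficient GMM criterion is
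$$\hat J=T\min_\theta\sum_{\tau=1}^M\hat I_\tau(\bar\phi_\tau-\theta)^2 .$$
This is Hansen's (1982) $J$ statistic, and also Cochran's (1954) $Q$. If the precisions have nonrandom limits, its null limit is $\chi^2_{M-1}$. Under a bandit algorithm they may remain random (Zhang et al., 2020).

**Notations:** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\bar\Phi=1-\Phi$, $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$, and $\bar F_k(c)=\mathbb P(\chi^2_k>c)$. Put $H_\tau=I_1+\dots+I_\tau$.

### 2.3 Gaussian Batch Experiment

We work in the following experiment and transfer the results to bandit logs in Theorems 3 and 5. The parameter is $h=(h_1,\dots,h_M)\in(\mathbb R^d)^M$. A known set $\mathcal S$ lists the admissible *paths* $I=(I_1,\dots,I_M)$ of positive semidefinite $d\times d$ matrices.

An *algorithm* chooses $I_\tau$ from the earlier observations and an independent seed, keeping the path in $\mathcal S$. Given the past, the next observation is
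$$S_\tau\sim\mathcal N(I_\tau h_\tau,\ I_\tau).$$
The null hypothesis is $h_1=\dots=h_M$. The case $d=1$ corresponds to Section 2.2, and we then write $D_\tau=S_\tau/I_\tau$. The case $d=K$ has one moment condition per action and batch.

A *test* is a measurable function $\psi(I,S)\in[0,1]$. Let $\beta_I(h)$ be its rejection probability when the path is fixed at $I$.

**Definition 1.** A test is *valid* if its null rejection probability is at most $\alpha$ under every algorithm. It is *similar* if, in addition, $\beta_I(h)=\alpha$ for every $I\in\mathcal S$ and every null $h$.

By continuity of $\beta_I$, a valid test that is unbiased under fixed paths is similar.

### 2.4 Related Work

Homogeneity across stages is a practical concern in adaptive clinical trials (Friede and Henderson, 2009), and several of our tools come from that field. Proschan and Hunsberger (1995) found the worst-case size of a two-stage one-sided $z$ test. We use their optimization in the last batch. The upper bound $\chi^2_M$ follows by projection from the batchwise normality of Zhang et al. (2020).

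Lemma 1 is a converse form of the conditional error principle (Müller and Schäfer, 2001). Posch et al. (2004) and Gutjahr et al. (2011) construct tests by that principle when there are nuisance parameters. The tests that attain our envelope use variance spending (Fisher, 1998; see also Robertson and Wason, 2019). What is new is that no similar test, linear or not, does better.

Chen and Andrews (2023) prove the closest optimality result for an unknown algorithm. They condition on the realized design and estimate a constant mean, and they find that only the last batch is usable. We do not condition, and we test constancy itself. Our backward statistic adapts recursive residuals (Brown et al., 1975) and forward orthogonal deviations (Arellano and Bover, 1995) to random precisions.

## 3 The $J$ Test under Batch Update Policy

In this section, $d=1$.

### 3.1 Strategy

Let $J=\min_m\sum_\tau I_\tau(D_\tau-m)^2$. Under the null hypothesis with common mean $m$, the errors $\xi_\tau=\sqrt{I_\tau}(D_\tau-m)$ are i.i.d. standard normal. Expanding the square gives
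$$J=Q_M-Z_M^2,\qquad Q_\tau=\sum_{\sigma\le\tau}\xi_\sigma^2,\qquad Z_\tau=H_\tau^{-1/2}\sum_{\sigma\le\tau}\sqrt{I_\sigma}\,\xi_\sigma. \tag{1}$$
Under a fixed path, subtracting $Z_M^2$ removes one degree of freedom. An algorithm can restore it by steering $Z_M$ toward zero.

### 3.2 Worst-Case Null Distribution

Take $\mathcal S=(0,\infty)^M$. Let $\alpha_M(c)$ be the supremum of $\mathbb P(J>c)$ over algorithms and null parameters.

**Theorem 1 (Cost of Adaptivity).** Let $M\ge2$ and $c>0$.

1. $\tfrac12\{\bar F_{M-1}(c)+\bar F_M(c)\}<\alpha_M(c)<\bar F_M(c)$.
2. For fixed $M$, the ratio of $\alpha_M(c)$ to the lower bound tends to $1$ as $c\to\infty$.
3. For a universal $\gamma<1$, we have $\bar F_M(c)-\alpha_M(c)\le2\gamma^{M-1}$.
4. Suppose that a test has at least the power of $\{J>c\}$ at every fixed path and every alternative. Then its worst-case null rejection probability is at least $\alpha_M(c)$.

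The proof is in Appendix B. With two batches, the nominal 5% test has worst-case size between 9.8% and 14.7%. At a fixed nominal level, the two bounds differ by order $M^{-1/2}$. Part 3 therefore says that, with many batches, essentially the whole degree of freedom is lost.

**Remark 1 (Greedy Updates).** A simple rule already causes trouble. Let $M=2$, $m=-1$, and $I_1=1$. Take $I_2=u$ if $D_1>0$ and $I_2=\ell<u$ otherwise. Then
$$\mathbb E J=1+\mathbb E\Big[\frac{I_2}{1+I_2}(\xi_1^2-1)\Big]=1+\Big(\frac u{1+u}-\frac\ell{1+\ell}\Big)\varphi(1)>1 .$$
If $J$ is summed over many independent strata run in this way, the classical test rejects a true null with probability tending to one.

### 3.3 Backward $J$ Statistic

Overlap gives floors $I_\tau\ge\ell_\tau>0$. Let
$$L_\tau=\ell_{\tau+1}+\dots+\ell_M,\qquad L_M=0,$$
be the precision guaranteed after batch $\tau$. We compare each batch with a summary of the later ones, after adding enough noise to give that summary precision exactly $L_\tau$.

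**Algorithm 1.** Draw independent standard normal $\eta_2,\dots,\eta_M$, and set $G_{M+1}=0$.

1. For $\tau=M,\dots,2$, compute
$$G_\tau=\frac{I_\tau D_\tau+L_\tau G_{\tau+1}}{I_\tau+L_\tau}+\eta_\tau\sqrt{\frac1{L_{\tau-1}}-\frac1{I_\tau+L_\tau}} .$$
2. For $\tau<M$, compute $e_\tau=(D_\tau-G_{\tau+1})/\sqrt{1/I_\tau+1/L_\tau}$.
3. Return $J^{\leftarrow}=\sum_{\tau<M}e_\tau^2$.

If every precision equals its floor, no noise is added and $J^{\leftarrow}=J$.

**Theorem 2 (Exact Null Law).** Under the null hypothesis and any algorithm that respects the floors, $e_1,\dots,e_{M-1}$ are i.i.d. standard normal. Hence $J^{\leftarrow}\sim\chi^2_{M-1}$.

*Proof.* We show by backward induction that, given the past before batch $\tau\ge2$, the variables $G_\tau,e_\tau,\dots,e_{M-1}$ are independent, with $G_\tau\sim\mathcal N(m,1/L_{\tau-1})$ and standard normal residuals. This is immediate for $\tau=M$.

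Suppose it holds for $\tau+1$. The conditional law of $(G_{\tau+1},e_{\tau+1},\dots,e_{M-1})$ is nonrandom, so this vector is independent of everything through batch $\tau$. Given the past before batch $\tau$, the precision $I_\tau$ is a constant, and $D_\tau$ and $G_{\tau+1}$ are independent normal variables with mean $m$. Their standardized difference $e_\tau$ is therefore independent of their precision-weighted mean. That mean has variance $1/(I_\tau+L_\tau)$, and the added noise raises it to $1/L_{\tau-1}$. The same step at $\tau=1$ handles $e_1$. ∎

Under a fixed path and any $h$, linearity shows that the $e_\tau$ are independent $\mathcal N(\mu_\tau,1)$ variables, where
$$\mu_\tau=\frac{h_\tau-\bar h_{\tau+1}}{\sqrt{1/I_\tau+1/L_\tau}},\qquad \bar h_M=h_M,\qquad\bar h_\tau=\frac{I_\tau h_\tau+L_\tau\bar h_{\tau+1}}{I_\tau+L_\tau}. \tag{2}$$

### 3.4 Asymptotic Properties

**Theorem 3 (Null Laws for Bandit Logs).** Consider a sequence of processes from Section 2.1 that satisfy Assumption 1 and the null hypothesis.

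1. $\limsup_T\mathbb P(\hat J>c)\le\alpha_M(c)$. The supremum of the left side over such sequences, with $C$ arbitrary, equals $\alpha_M(c)$.
2. If $I_\tau\ge\ell_\tau$, then Algorithm 1 with inputs $\sqrt T\bar\phi_\tau$ and $\max(\hat I_\tau,\ell_\tau)$ returns a statistic that converges in law to $\chi^2_{M-1}$.

The proof is in Appendix C. Neither $\pi_\tau$ nor $\hat f_\tau$ needs to converge.

## 4 Power Envelope

### 4.1 Main Theorem

Validity alone costs nothing at a single path, because one may run the classical test if that path occurs and accept otherwise. Such a test is useless on all other paths. Similarity is the classical requirement that rules it out.

For a path $I$, put
$$\|h\|_I^2=\sum_\tau h_\tau^\top I_\tau h_\tau,\qquad \mathcal E(I)=\{(I_1b_1,\dots,I_Mb_M):\|b\|_I\le1\}.$$
For $d=1$ and positive precisions, $\mathcal E(I)=\{w:\sum_\tau w_\tau^2/I_\tau\le1\}$. These are the weights for which $\sum_\tau w_\tau D_\tau$ has variance at most one under the fixed path.

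**Definition 2.** A *predictable contrast* is a family $w(I)\in\mathcal E(I)$, $I\in\mathcal S$, such that $w_\tau(I)$ depends only on $I_1,\dots,I_\tau$ and $\sum_\tau w_\tau(I)=0$ on every path. Let $\Delta(I,h)$ be the largest value of $\langle w(I),h\rangle$ over predictable contrasts.

**Theorem 4 (Power Envelope).** Let $\mathcal S$ be any finite set of paths, in any dimension. Every similar test satisfies
$$\Phi(-\Delta(I,h)-z_\alpha)\le\beta_I(h)\le\Phi(\Delta(I,h)-z_\alpha)\qquad\text{for all }I\in\mathcal S\text{ and all }h.$$
For each $(I,h)$, the upper bound is attained by a test whose null rejection probability is exactly $\alpha$ under every algorithm.

The proof is in Appendix D. Its starting point is that a similar test's power cannot depend on the precisions of a final run of batches with a common mean. We move from the null hypothesis to $h$ through the nested subspaces on which this holds, and bound the gain in power on each. Convex duality turns the best route into a predictable contrast.

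### 4.2 Envelope under Overlap

**Corollary 1.** Let $d=1$, and let $\mathcal S$ be a product of intervals with smallest elements $\ell_\tau>0$. The conclusions of Theorem 4 hold with
$$\Delta(I,h)=\max\Big\{\langle w,h\rangle:\ W_M=0,\ \ \sum_{\sigma\le\tau}\frac{w_\sigma^2}{I_\sigma}+\frac{W_\tau^2}{L_\tau}\le1\ \text{ for all }\tau<M\Big\}, \tag{3}$$
where $W_\tau=w_1+\dots+w_\tau$. Moreover:

1. If the mean jumps by $\delta$ after batch $k$ and is otherwise constant, then $\Delta=|\delta|\,(1/H_k+1/L_k)^{-1/2}$.
2. Always $\Delta\le\sum_{\tau<M}\sqrt{L_\tau}\,|h_{\tau+1}-h_\tau|$, with equality in the limit $\min_\tau I_\tau\to\infty$.
3. With $\mu$ from (2), $\|\mu\|_2\le\Delta\le\|\mu\|_1$.
4. For $M=2$, the backward $J$ test is uniformly most powerful, over fixed paths and alternatives, among valid tests that are unbiased under fixed paths.

The proof is in Appendix E.

Part 1 is asymmetric in time. A design known to be fixed would allow $H_M-H_k$ in place of $L_k$. A similar test can use all the realized precision before the change, but only the guaranteed precision after it. Neither $\ell_1$ nor $I_M$ appears in (3), so the useful guarantee of exploration is the one at the end of the experiment.

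Part 2 caps the power however much data the algorithm happens to collect. Part 3 says that the single statistic $J^{\leftarrow}$ has noncentrality at least $\Delta^2/(M-1)$ everywhere. Its noncentrality is exactly $\Delta^2$ along $M-1$ linearly independent directions.

### 4.3 Envelope for Bandit Logs

Consider $K\in\{d,d+1\}$ actions without covariates and with rewards in $\{-1,1\}$. In batch $\tau$, action $a\le d$ has mean $h_\tau(a)/\sqrt T$, and any remaining action has mean zero. Identify a policy with
$$I_\tau=r_\tau\operatorname{diag}(\pi_\tau(1),\dots,\pi_\tau(d)). \tag{4}$$

**Theorem 5 (Asymptotic Envelope).** Let the paths range over a finite set $\mathcal S$, and let $\psi_T$ be tests based on the entire log. Suppose that, for every null $h$, their rejection probability has limit superior at most $\alpha$ under every sequence of algorithms and tends to $\alpha$ under every fixed path. Then their power at $(I,h)$ has limit superior at most $\Phi(\Delta(I,h)-z_\alpha)$. This bound is attained.

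The proof is in Appendix F.

## 5 Deficient Support Problem

Kato and Kaneko (2020) also let the set of available actions change, provided that each action is supported in some batch. To model this, let $d=K\ge2$ and $0<\epsilon\le1/K$. Let $\mathcal S$ contain all paths (4) in which every propensity lies in $\{0\}\cup[\epsilon,1]$ and every action has positive propensity at least once.

**Corollary 2.** For this $\mathcal S$, every similar test satisfies $\psi(I,S)=\alpha$ almost surely under every fixed path. This includes paths on which every action is supported in every batch.

*Proof.* Fix $I$. For each pair $(\tau,a)$ such that $a$ is supported in one of the first $\tau$ batches, form a new path by giving the probability of $a$ to another action in all later batches. These paths lie in $\mathcal S$. Apply Theorem 4 to the finite set consisting of them and $I$.

On the path for $(\tau,a)$, a predictable contrast has zero $a$-th coordinate after batch $\tau$. Hence the $a$-th coordinate of $\sum_{\sigma\le\tau}w_\sigma(I)$ is zero. It is also zero if $a$ has not yet been supported. Thus $w(I)=0$, so $\Delta(I,\cdot)=0$ and $\beta_I\equiv\alpha$. Completeness of the Gaussian family finishes the proof. ∎

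The mere possibility that an action will be dropped thus rules out every nontrivial unbiased test. Conservative tests remain available. With $I_\tau^+$ the pseudoinverse, the statistic
$$\min_m\sum_\tau(S_\tau-I_\tau m)^\top I_\tau^+(S_\tau-I_\tau m)$$
is stochastically at most $\chi^2_{KM}$ under the null hypothesis, as one sees by inserting the true $m$.

## 6 Conclusion

Under a fixed design, the $J$ test has exact size and uses all the data. Under an unknown batch update policy, one of these properties has to go. Keeping the statistic costs between half a degree of freedom and one. Keeping exact size limits power to the envelope of Theorem 4. This suggests $\chi^2_M$ critical values when the floors are weak, and the backward statistic when they are close to the realized precisions.

Three qualifications apply. The envelope is pointwise, so the attaining test generally depends on $(I,h)$. Our exact tests use external randomization. Finally, Theorem 1 takes the worst case over all overlap constants, and we have not determined the worst case for a given constant.

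## A Preliminaries

**Proposition 1 (Neyman–Pearson).** If $\beta_I$ takes a value in $(0,1)$, then $B_I=\Phi^{-1}\circ\beta_I$ is finite and smooth, and
$$|B_I(h)-B_I(h')|\le\|h-h'\|_I .$$
Since $\|\cdot\|_I$ is the support function of $\mathcal E(I)$, it follows that $\nabla B_I(h)\in\mathcal E(I)$.

**Proposition 2 (Le Cam's Third Lemma; van der Vaart, 1998, Chapter 6).** Suppose that $(V_T,dP'_T/dP_T)$ converges in law under $P_T$ to $(V,R)$, with $\mathbb ER=1$. Then $\mathbb E_{P'_T}g(V_T)\to\mathbb E[g(V)R]$ for bounded continuous $g$.

## B Proof of Theorem 1

Under the null hypothesis, an algorithm amounts to a rule that chooses $I_\tau$ from the seed and $\xi_1,\dots,\xi_{\tau-1}$. Put $\rho_\tau=\sqrt{I_\tau/H_\tau}$ and $\bar\rho_\tau=\sqrt{1-\rho_\tau^2}$. For $\tau\ge2$, any $\rho_\tau\in(0,1)$ can be chosen. From (1),
$$Z_\tau=\bar\rho_\tau Z_{\tau-1}+\rho_\tau\xi_\tau,\qquad J=Q_{M-1}-Z_{M-1}^2+(\rho_MZ_{M-1}-\bar\rho_M\xi_M)^2. \tag{5}$$

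### Step 1: The Two Bounds

We have $J\le Q_M$. When all $\xi_\tau$ are positive, $Z_M\ge\min_\tau\xi_\tau$, because $\sum_\tau\sqrt{I_\tau}\ge\sqrt{H_M}$. Therefore
$$\alpha_M(c)\le\bar F_M(c)-\mathbb P\big(\text{all }\xi_\tau>0,\ c<Q_M\le c+\min_\tau\xi_\tau^2\big)<\bar F_M(c).$$

On $\{Q_{M-1}<c\}$, put $t=\sqrt{c-Q_{M-1}}$, $z=|Z_{M-1}|$, and $b=\sqrt{t^2+z^2}$. By (5), the conditional rejection probability is
$$\bar\Phi\Big(\frac{b-\rho_Mz}{\bar\rho_M}\Big)+\bar\Phi\Big(\frac{b+\rho_Mz}{\bar\rho_M}\Big). \tag{6}$$
Cauchy–Schwarz gives $\rho_Mz+\bar\rho_Mt\le b$. So the first term is at most $\bar\Phi(t)$, with equality at $\rho_M=z/b$. Also,
$$\mathbb E[\bar\Phi(t);Q_{M-1}<c]=\tfrac12\mathbb P(Q_{M-1}<c<Q_M)=\tfrac12\{\bar F_M(c)-\bar F_{M-1}(c)\}.$$
Take $I_1=\dots=I_{M-1}=1$. Use $\rho_M=z/b$ on $\{Q_{M-1}<c\}$. On $\{Q_{M-1}>c\}$, let $\rho_M\to1$, so that $J\to Q_{M-1}>c$. This gives the lower bound. It is strict because the second term of (6) is positive.

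### Step 2: Large Critical Values

The function $\bar\Phi(x)e^{x^2/2}$ is decreasing. So the second term of (6) is at most $\bar\Phi(b)\le e^{-z^2/2}\bar\Phi(t)$, and
$$\mathbb P(J>c)\le\tfrac12\{\bar F_{M-1}(c)+\bar F_M(c)\}+\tfrac12\mathbb E[e^{-Z_{M-1}^2/2};Q_M>c].$$
We show that the last term is $o(\bar F_M(c))$ uniformly over algorithms.

Condition on the seed and on $Q_M=r^2$. Then $\xi=r\omega$, with $\omega$ uniform on the unit sphere. For $\tau\le M-1$, the law of $\omega_\tau$ given its predecessors has no atoms. By dominated convergence,
$$\kappa(\varepsilon):=\max_{\tau<M}\mathbb E\sup_x\mathbb P(|\omega_\tau-x|\le\varepsilon\mid\omega_1,\dots,\omega_{\tau-1})\to0\quad\text{as }\varepsilon\to0.$$
Let $u_\tau(\varepsilon)$ be the supremum, over algorithms, seeds and $r$, of the conditional probability that $|Z_\tau|\le\varepsilon r$. Then $u_1\le\kappa$.

Let $2\varepsilon<\delta\le1$, and suppose $|Z_{\tau-1}|>\delta r$. If $\rho_\tau\le\delta/4$, then $|Z_\tau|\ge\frac34\delta r-\frac14\delta r>\varepsilon r$. If $\rho_\tau>\delta/4$, then $|Z_\tau|\le\varepsilon r$ confines $\omega_\tau$ to within $4\varepsilon/\delta$ of a point determined by its predecessors. Thus, for $2\le\tau<M$,
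$$u_\tau(\varepsilon)\le u_{\tau-1}(\delta)+\kappa(4\varepsilon/\delta).$$
Induction gives $u_{M-1}(\varepsilon)\to0$ as $\varepsilon\to0$. Finally,
$$\mathbb E[e^{-Z_{M-1}^2/2}\mid Q_M>c]\le u_{M-1}(\varepsilon)+e^{-\varepsilon^2c/2}.$$
Let $c\to\infty$ and then $\varepsilon\to0$.

### Step 3: Many Batches

Uniformly over real $x$, we have $|1+x|^{1/2}=1+x/2-x^2/8+O(|x|^3)$. We may therefore fix a small $s>0$ with $\lambda:=\mathbb E|1+s\xi_1|^{1/2}<1$.

Choose $\rho_\tau/\bar\rho_\tau=s|Z_{\tau-1}|$. By (5),
$$|Z_\tau|\le|Z_{\tau-1}|\,|1+s\operatorname{sgn}(Z_{\tau-1})\xi_\tau|,$$
so $\mathbb E|Z_M|^{1/2}\le\lambda^{M-1}$. The density of $\chi^2_M$ is at most $1/2$. For every $\varepsilon>0$,
$$\bar F_M(c)-\mathbb P(J>c)\le\mathbb P(c<Q_M\le c+\varepsilon)+\mathbb P(Z_M^2>\varepsilon)\le\varepsilon/2+\varepsilon^{-1/4}\lambda^{M-1}.$$
Take $\gamma=\lambda^{4/5}$ and $\varepsilon=\gamma^{M-1}$.

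### Step 4: Other Tests

We use Stein's (1956) half-space argument. Fix $I$ and put $y_\tau=\sqrt{I_\tau}D_\tau$. The set $\{J>c\}$ is a countable union of half-spaces $\{\langle u,y\rangle>\sqrt c+\delta\}$, where $\delta>0$ and $u$ is a unit vector orthogonal to $(\sqrt{I_\tau})_\tau$.

Suppose that $\psi(I,\cdot)<1$ on a subset of positive measure of one of these half-spaces. When $y$ has mean $xu$ with $x>0$, the acceptance probability of $\psi$ is at least a positive constant times $e^{x(\sqrt c+\delta)-x^2/2}$. That of the $J$ test is at most $e^{x\sqrt c-x^2/2}$. For large $x$ this contradicts the assumption on power. Hence $\psi(I,\cdot)=1$ almost everywhere on $\{J>c\}$.

It follows that $\mathbb E\psi\ge\mathbb P(J>c)$ under every algorithm with countably many paths. These algorithms already give the supremum $\alpha_M(c)$. Indeed, round the outputs of any rule to finer and finer positive grids, leaving its inputs $\xi_\tau$ unchanged. Then $J$ converges pointwise by (1), and Fatou's lemma applies. ∎

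## C Proof of Theorem 3

### Step 1: Coupling

The scores are bounded, so the $I_\tau$ lie in a compact subset of $(0,\infty)$. Chebyshev's inequality, applied conditionally, gives $\hat I_\tau-I_\tau=o_p(1)$.

Let $\zeta_\tau=\sqrt{TI_\tau}(\bar\phi_\tau-\theta_1)$, and let $F_\tau$ be its distribution function given $\mathcal F_{\tau-1}$. By the Berry–Esseen theorem, $\sup|F_\tau-\Phi|\le C'/\sqrt T$ for a nonrandom $C'$. Draw an independent uniform $U_\tau$, add it to $\mathcal F_\tau$, and put
$$\xi_\tau=\Phi^{-1}\big((1-U_\tau)F_\tau(\zeta_\tau-)+U_\tau F_\tau(\zeta_\tau)\big).$$
Then $\xi_\tau$ is standard normal and independent of $\mathcal F_{\tau-1}$. Since $|\Phi(\xi_\tau)-\Phi(\zeta_\tau)|\le C'/\sqrt T$, we have $\xi_\tau-\zeta_\tau=o_p(1)$.

The pairs $(I_\tau,\xi_\tau/\sqrt{I_\tau})$ have exactly the law of $(I_\tau,D_\tau)$ in the Gaussian experiment with $h=0$. The corresponding algorithm draws $I_\tau$ from its conditional law given the earlier pairs.

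Both statistics are continuous in their inputs and invariant under a common shift of the batch means. They therefore differ from their Gaussian versions by $o_p(1)$. Theorem 2 gives part 2. Since $\bar\rho_M$ is bounded away from zero, (5) gives $\mathbb P(|J-c|\le\varepsilon)=O(\sqrt\varepsilon)$ uniformly in $T$. The inequality in part 1 follows.

### Step 2: Attaining the Supremum

Take any Gaussian rule, and clip its outputs $I_\tau^G$ to $[1/n,n]$. The resulting change in $\mathbb P(J>c)$ vanishes as $n\to\infty$.

Use two actions, no covariates, fair $\pm1$ rewards, and $\hat f_\tau=0$. Let $\pi^{\mathrm e}$ always choose action 1, so that $I_\tau=r_\tau\pi_\tau(1)$. The bandit computes the $\xi_\tau$ of Step 1 and feeds them to the Gaussian rule. It sets $\pi_\tau(1)=\varepsilon I^G_\tau/r_\tau$, with $\varepsilon=\min_\sigma r_\sigma/n$.

Assumption 1 holds, and (1) is unchanged by a common rescaling of the precisions. So $\mathbb P(\hat J>c)$ converges to the rejection probability of the clipped rule. ∎

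## D Proof of Theorem 4

Write $I\sim_\tau I'$ if the two paths agree in their first $\tau$ entries. Define nested subspaces
$$N_\tau=\{h:h_{\tau+1}=\dots=h_M\},\qquad N_0\subset N_1\subset\dots\subset N_{M-1}=N_M=(\mathbb R^d)^M.$$
The null hypothesis is $N_0$. A vector lies in $N_\tau^\perp$ if and only if its first $\tau$ blocks vanish and its blocks sum to zero.

### Step 1: Invariance of Power

**Lemma 1.** For a similar test, $I\sim_\tau I'$ implies $\beta_I=\beta_{I'}$ on $N_\tau$.

*Proof.* The cases $\tau=0$ and $\tau=M$ are immediate. Otherwise, fix $m\in\mathbb R^d$. Let $R_I(s)$ be the rejection probability under path $I$, given $(S_1,\dots,S_\tau)=s$, when all later means equal $m$.

Take a continuous function $q$ with values in $[0,1]$. Consider the algorithm that follows the common prefix, and then continues along $I'$ with probability $q(s)$ and along $I$ otherwise. At $h=(m,\dots,m)$, its rejection probability is
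$$\alpha+\mathbb E[q\cdot(R_{I'}-R_I)]\le\alpha.$$
Since $q$ is arbitrary, $R_{I'}\le R_I$ almost surely. By symmetry, they are equal almost surely.

The laws of $(S_1,\dots,S_\tau)$ under different $(h_1,\dots,h_\tau)$ are mutually absolutely continuous. Integrating the equality under any of them proves the lemma. ∎

### Step 2: Gradients Are Predictable

Fix $I$. For $1\le\tau\le M$, call a family $w(I')\in\mathcal E(I')$, indexed by the paths $I'\sim_\tau I$, a *$\tau$-plan* if

- $w_\sigma(I')=w_\sigma(I'')$ whenever $I'\sim_\sigma I''$, and
- $\sum_\sigma w_\sigma(I')$ does not depend on $I'$.

The $\tau$-plans form a compact, convex, symmetric set. Define
$$\mathcal K_\tau=\{w(I):w\text{ is a }\tau\text{-plan}\}+N_\tau^\perp,\qquad\mathcal K_0=N_0^\perp.$$
These sets are closed, convex and symmetric. Let $g_\tau$ be the support function of $\mathcal K_\tau$. It is nonnegative, finite on $N_\tau$, and infinite elsewhere.

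We claim that, for $h\in N_\tau$, the family $w(I')=\nabla B_{I'}(h)$ is a $\tau$-plan. Proposition 1 gives $w(I')\in\mathcal E(I')$. If two paths of the family satisfy $I'\sim_\sigma I''$, they agree through batch $k=\max(\sigma,\tau)$. By Lemma 1, $B_{I'}=B_{I''}$ on $N_k$. This subspace contains $h$ and every direction supported on block $\sigma$, so $w_\sigma(I')=w_\sigma(I'')$. Likewise, all the $B_{I'}$ agree on $N_\tau$, which contains the constant directions. So the block sums of their gradients agree, and the claim holds.

Thus $\nabla B_I(h)\in\mathcal K_\tau$ for $h\in N_\tau$. Integrating along a segment gives
$$|B_I(h+u)-B_I(h)|\le g_\tau(u)\qquad\text{for }h,u\in N_\tau. \tag{7}$$
This also holds for $\tau=0$, because $B_I=-z_\alpha$ on $N_0$.

### Step 3: Duality

Write an arbitrary $h$ as $u_0+\dots+u_M$, with $u_\tau\in N_\tau$. The subspaces are nested, so the partial sums just before and just after adding $u_\tau$ both lie in $N_\tau$. Applying (7) successively and minimizing gives
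$$|B_I(h)+z_\alpha|\le g(h):=\inf\Big\{\sum_{\tau=0}^Mg_\tau(u_\tau):\sum_{\tau=0}^Mu_\tau=h\Big\}.$$
The function $g$ is sublinear, and $0\le g\le g_\tau$ for every $\tau$. It is finite because $g_M$ is. By the Hahn–Banach theorem, there is a vector $x$ with $\langle x,\cdot\rangle\le g$ and $\langle x,h\rangle=g(h)$. Since $\langle x,\cdot\rangle\le g_\tau$ and $\mathcal K_\tau$ is closed and convex, $x\in\mathcal K_\tau$ for every $\tau$.

### Step 4: Joining the Plans

For each $\tau\ge1$, choose a $\tau$-plan $w^{(\tau)}$ with $x-w^{(\tau)}(I)\in N_\tau^\perp$. On each of its paths, its first $\tau$ blocks equal those of $x$. Its block sum also equals that of $x$, which is zero because $x\in\mathcal K_0$. Put $w^{(0)}\equiv0$.

For $I'\in\mathcal S$, let $k(I')$ be the length of its common prefix with $I$, and define
$$w(I')=w^{(k(I'))}(I').$$
Then $w(I')\in\mathcal E(I')$, its blocks sum to zero, and $w(I)=x$.

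To check predictability, let $I'\sim_\sigma I''$. Either both prefix lengths are at least $\sigma$, in which case both $\sigma$-th blocks equal $x_\sigma$. Or the prefix lengths are equal and less than $\sigma$, in which case both blocks come from the same plan and agree.

So $w$ is a predictable contrast, and $g(h)=\langle w(I),h\rangle\le\Delta(I,h)$. This proves both bounds.

### Step 5: Attainment

For a predictable contrast $w$, put $b_\tau=I_\tau^+w_\tau$ and $V=\sum_\tau b_\tau^\top I_\tau b_\tau\le1$. With an independent standard normal $\eta$, let
$$\Lambda=\sum_\tau b_\tau^\top S_\tau+\sqrt{1-V}\,\eta .$$
Under the null hypothesis with mean $m$, we have $\sum_\tau b_\tau^\top I_\tau m=0$ on every path. Integrating out $\eta$ and then conditioning backward gives, under any algorithm,
$$\mathbb Ee^{it\Lambda}=e^{-t^2/2}\,\mathbb E\prod_{\tau=1}^M\exp\Big\{it\,b_\tau^\top(S_\tau-I_\tau m)+\frac{t^2}2b_\tau^\top I_\tau b_\tau\Big\}=e^{-t^2/2}. \tag{8}$$
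Under the fixed path $I$ and parameter $h$, we have $\Lambda\sim\mathcal N(\langle w(I),h\rangle,1)$. Choose a maximizing $w$, and reject when $\Lambda>z_\alpha$. ∎

## E Proof of Corollary 1

Let $V_\tau(w)$ be the left side of the $\tau$-th inequality in (3).

**The formula.** Apply Theorem 4 to $I$ together with the paths $(I_1,\dots,I_\tau,\ell_{\tau+1},\dots,\ell_M)$, $1\le\tau<M$. On the $\tau$-th of these paths, the later weights sum to $-W_\tau$. By Cauchy–Schwarz, they contribute variance at least $W_\tau^2/L_\tau$. So every predictable contrast satisfies the constraints in (3).

Conversely, let $w$ satisfy the constraints. On a realized path $I'$, use $w_\sigma$ as long as $I'_\sigma\ge I_\sigma$. If this first fails in batch $\tau+1$, use $-W_\tau\ell_\sigma/L_\tau$ for all $\sigma>\tau$, with $W_0=0$. The total variance is then at most $V_\tau(w)$, where $V_0=0$. If it never fails, the variance is at most $V_{M-1}(w)$, because $w_M=-W_{M-1}$. This is a measurable predictable contrast on all of $\mathcal S$, so Step 5 of Appendix D applies.

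**Part 1.** Here $\langle w,h\rangle=-\delta W_k$, and $V_k(w)\ge W_k^2(1/H_k+1/L_k)$. Equality holds for $w_\sigma=W_kI_\sigma/H_k$ when $\sigma\le k$ and $w_\sigma=-W_k\ell_\sigma/L_k$ when $\sigma>k$. For this choice, both terms of $V_\tau$ increase up to $\tau=k$. For $\tau>k$,
$$V_\tau\le W_k^2\Big(\frac1{H_k}+\frac{L_k-L_\tau}{L_k^2}+\frac{L_\tau}{L_k^2}\Big)=V_k .$$
So the $k$-th constraint implies the others.

**Part 2.** Summation by parts gives $\langle w,h\rangle=\sum_{\tau<M}W_\tau(h_\tau-h_{\tau+1})$, and the constraints give $|W_\tau|\le\sqrt{L_\tau}$. Any choice with all $|W_\tau|<\sqrt{L_\tau}$ is feasible once the precisions are large enough.

**Part 3.** Suppose $\mu\ne0$, and keep it fixed at its value for $(I,h)$. By Theorem 2, the test $\{\langle\mu,e\rangle>z_\alpha\|\mu\|_2\}$ is similar. Its power at $(I,h)$ is $\Phi(\|\mu\|_2-z_\alpha)$, so $\|\mu\|_2\le\Delta$.

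For the other bound, let $u_\tau$ have entries $0$ before $\tau$, $h_\tau-\bar h_\tau$ at $\tau$, and $\bar h_{\tau+1}-\bar h_\tau$ after $\tau$. Then $h-\sum_{\tau<M}u_\tau$ is constant, and
$$I_\tau(h_\tau-\bar h_\tau)^2+L_\tau(\bar h_{\tau+1}-\bar h_\tau)^2=\mu_\tau^2.$$
Cauchy–Schwarz gives $\langle w,u_\tau\rangle\le\sqrt{V_\tau(w)}\,|\mu_\tau|\le|\mu_\tau|$. Now sum over $\tau$.

**Part 4.** For $M=2$, Lemma 1 gives $\beta_{(I_1,I_2)}=\beta_{(I_1,\ell_2)}$ everywhere. Under the fixed path $(I_1,\ell_2)$, the two-sided $z$ test is uniformly most powerful unbiased. Its power is $\mathbb P(|\mathcal N(\mu_1,1)|>z_{\alpha/2})$, which is the power of the backward $J$ test. ∎

## F Proof of Theorem 5

Let $S_{\tau,T}(a)=T^{-1/2}\sum_tY_t\mathbb 1[A_t=a]$ for $a\le d$, where the sum is over batch $\tau$. Under a fixed path and $h=0$, the vector $S_T$ converges in law to the Gaussian observation $S$. The log-likelihood ratio for $h$ is
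$$\sum_\tau\sum_{t\text{ in batch }\tau}\log\Big(1+\frac{Y_th_\tau(A_t)}{\sqrt T}\Big)=\langle h,S_T\rangle-\tfrac12\|h\|_I^2+o_p(1),$$
where $h_\tau(d+1)=0$.

Start with a subsequence along which the power at the given $(I,h)$ tends to its limit superior. Since $\mathcal S$ is finite, we can pass to a further subsequence on which $(\psi_T,S_T)$ converges in law at $h=0$ under every fixed path $I'$. Call the limit $(\Psi_{I'},S)$, and put $\psi(I',S)=\mathbb E[\Psi_{I'}\mid S]$. By Proposition 2, for every $h'$ and every bounded continuous $q$,
$$\mathbb E_{I',h'}[\psi_T\,q(S_T)]\to\mathbb E_{I',h'}[\psi(I',S)\,q(S)].$$

Run the switching algorithm of Lemma 1 on $S_T$, between any two paths $I'\sim_\tau I''$. Its rejection probability is exactly $\mathbb E_{I''}[\psi_Tq]+\mathbb E_{I'}[\psi_T(1-q)]$. Hence $\psi$ has null rejection probability $\alpha$ under fixed paths and at most $\alpha$ under switching algorithms. Steps 1–4 of Appendix D use nothing else, so the upper bound follows.

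For attainment, compute $\Lambda$ from $S_T$. Given the past, the characteristic function of $S_{\tau,T}-I_\tau h_\tau$ converges to that of $\mathcal N(0,I_\tau)$, uniformly over the finitely many policies. Thus (8) holds up to $o(1)$ under every sequence of algorithms. Under $(I,h)$, the statistic converges in law to $\mathcal N(\Delta(I,h),1)$. ∎
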